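\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}^{T}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{On Markov-dependent reflected autoregressive processes beyond rational transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recursion $W_{n+1}=[aW_n+S_n-A_{n+1}]^+$, $a\in(0,1)$, with service and interarrival times driven by a finite Markov chain. The known formula for the transform vector of the steady-state workload needs interarrival times with rational transforms, and it contains unknown constants. We first remove rationality for every $a$, assuming only a finite mean interarrival time and a logarithmic moment of the service time. Our main result concerns $a$ close to one, and increments that have densities of weighted bounded variation and satisfy a Cram\'er condition on the interarrival side. It expresses the stationary law exactly through the Wiener--Hopf factors of the ordinary queue, by a series with no unknown constants that converges with ratio $O(1-a)$. The ratio is uniform over compact classes of such models, which may contain underloaded, critical and overloaded systems. When the mean service times are also bounded, we obtain a single closed formula for the empty probability, with relative error $O(1-a)$ in all three regimes, and we derive the stationary heavy-traffic limit.
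\end{abstract}

\noindent\textbf{Keywords}: Workload; Markov-modulation; Wiener--Hopf factorization; Uniform expansion; Heavy traffic

\section{Introduction}
The recursion $W_{n+1}=[aW_n+S_n-A_{n+1}]^+$, $a\in(0,1)$, models a queue in which each arrival discards a fraction $1-a$ of the backlog. For independent input, the authors in \cite{bmr} solved it when $A_n$ is exponential, indicated an extension to phase-type laws, and proved a heavy-traffic limit. Dependent input and random multipliers were studied in \cite{df,blmp,dmult}, and a related L\'evy model in \cite{pv}. For limit theorems with multipliers close to one, see also \cite{whitt,fhp}.

Our starting point is the work of Dimitriou \cite{dim}, where the input is driven by a Markov chain, as in the queue with $a=1$ of \cite{ak}. The main theorem there gives the Laplace--Stieltjes transform vector of the steady-state workload as
\begin{equation}\label{series}
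\tilde Z(s)=\Pi(s)+\sum_{n=0}^{\infty}\Pi_n(s)\tilde V(a^ns),
\qquad \Pi_n(s):=\prod_{k=0}^{n-1}H(a^ks),\quad \Pi(s):=\lim_{n\to\infty}\Pi_n(s)\tilde\pi .
\end{equation}
Here $H$ is the transform matrix of the increments, $\tilde\pi$ is the stationary law of the chain, and $\tilde V$ accounts for the reflection. The authors in \cite{da} extended this expansion to state-dependent multipliers.

The difficulty lies in finding $\tilde V$. In \cite{dim} the interarrival times have rational transforms, so $\tilde V$ is known up to finitely many constants. These solve a linear system whose coefficients are again series of the type \eqref{series}. It is observed in \cite{dim} that the number of terms needed grows rapidly with $a$, and scaling limits and asymptotics are left open. To our knowledge, $\tilde V$ has not been determined for this model without rationality, and its behaviour as $a\uparrow1$ is unknown even for exponential interarrival times.

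\subsection{Our contribution}
\begin{enumerate}
\item For every $a\in(0,1)$ and every joint law satisfying the moment condition \eqref{mom}, Theorem \ref{th1} determines $\tilde V$ by a convergent series. For exponential interarrival times it gives a finite system that is nonsingular for all parameter values.

\item The main result, Theorem \ref{main}, assumes the density and Cram\'er conditions (A1), (A2) of Section \ref{ord}. For $a$ close to one it gives $\tilde V$ exactly, by a series with ratio $O(1-a)$. It also gives an expansion to all orders, whose error can be made exponentially small in $1/(1-a)$. All bounds are uniform over compact classes of models, across the critical load. The errors in $\tilde V$ are relative errors, although $\tilde V$ is exponentially small in overload. Service times may be heavy-tailed. Proposition \ref{state} covers state-dependent multipliers at comparable distances from one.

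\item If in addition the mean service times are bounded, Theorem \ref{closed} replaces the infinite products by integrals, at the cost of a relative error $O(1-a)$. It applies to the empty probability and to the Perron component of $\tilde Z$. Corollary \ref{cor} deduces the sharp overload asymptotics and the stationary scaling limits. This answers the stationary version of the question raised in \cite{dim}, under these conditions.
\end{enumerate}

Several ideas are borrowed. The iteration behind \eqref{series} is from \cite{bmr,dim}, and the Wiener--Hopf factorization is classical \cite{asm}. Our normalizing identity is a matrix relative of the martingale identities for AR(1) sequences in \cite{nk}. The bound on iterates in Lemma \ref{est}(i) is the usual Ovsyannikov argument in a scale of Banach spaces. The ansatz in Section \ref{scal} is of WKB type, a method used formally for state-dependent queues in \cite{kmst}. For $a=1$ and independent input, complete expansions near the critical load were obtained in \cite{bg}.

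\subsection{Structure of the paper}
Section \ref{basic} treats arbitrary distributions. Section \ref{ord} solves the Poisson equation of the ordinary queue at any load, and Section \ref{near} uses this to prove the main theorem. Closed forms and scaling limits follow in Section \ref{scal}, two examples in Section \ref{ex}, and open questions in Section \ref{con}.

\section{Basic model and analysis}\label{basic}
Let $\{Y_n\}$ be an irreducible Markov chain on $\{1,\ldots,N\}$, possibly periodic, with transition matrix $P=(p_{i,j})$ and stationary column vector $\tilde\pi$. Put $X_n:=S_n-A_{n+1}$. We assume that, given $Y_n$, the pair $(X_n,Y_{n+1})$ is independent of the past. Its law is described by the \emph{kernel}
\[
F_{j,i}(dx):=\mathbb P(X_n\in dx,\,Y_{n+1}=j\mid Y_n=i),\qquad H(s):=\int e^{-sx}F(dx),
\]
so that $H(0)=P^T$. The dependence between $S_n$ and $A_{n+1}$ is unrestricted. With $x^{\pm}:=\max(\pm x,0)$, we assume throughout that
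\begin{equation}\label{mom}
\mathbb E\big(X_n^-+\log(1+X_n^+)\mid Y_n=i\big)<\infty,\qquad i=1,\ldots,N .
\end{equation}

Take a two-sided stationary version of the input. By \eqref{mom} and the Borel--Cantelli lemma, the variables
\[
\xi:=\sum_{k\ge0}a^kX_{-1-k},\qquad W:=\sup_{n\ge0}\sum_{k<n}a^kX_{-1-k}
\]
are finite. Let $\nu$ and $\mu$ be the laws of $(\xi,Y_0)$ and $(W,Y_0)$, viewed as columns of $N$ measures. The law $\mu$ is stationary for the recursion. It is the only stationary law, because two solutions with the same input approach each other at rate $a^n$.

For a vector or matrix $\phi$ of complex measures or densities, write
\[
\hat\phi(s):=\int e^{-sx}\phi(dx),\qquad \bar\phi(x):=\phi((x,\infty)),\qquad \|\phi\|_c:=\int e^{-cx}|\phi|(dx),
\]
where $|\phi|$ is summed over the entries. Thus $\|\cdot\|_0$ is the total variation or $L^1$ norm. Set
\[
\tilde Z:=\hat\mu,\qquad \tilde v:=\mu(\{0\}),\qquad p_0:=\one\tilde v=\mathbb P(W=0).
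\]

Let $T_a$ be one unreflected step, so that $\widehat{T_a\phi}(s)=H(s)\hat\phi(as)$. Let $\mathcal R$ move the mass of $(-\infty,0)$ to the origin, in each component, and put $B:=\mathcal RT_a-T_a$. Each component of $B\phi$ is carried by $(-\infty,0]$ and has total mass zero. Stationarity reads $\mu=T_a\mu+B\mu$, that is,
\begin{equation}\label{fe}
\tilde Z(s)=H(s)\tilde Z(as)+\tilde V(s),\qquad \tilde V(s):=\widehat{B\mu}(s)=-s\hat g(s).
\end{equation}
Here $g:=\overline{B\mu}$ vanishes on $[0,\infty)$, and
\[
g_j(x)=\mathbb P(aW+X_0\le x,\,Y_1=j),\qquad x<0 .
\]
Define $g_0$ in the same way, with $\xi^+$ in place of $W$. It is a known function. Both $g$ and $g_0$ are integrable by \eqref{mom}.

On tail functions, $T_a$ acts as $(Ku)(x):=\int F(dy)\,u((x-y)/a)$. This is a positive operator of norm $a$ on $L^1(\mathbb R)^N$. Put $\Sigma:=\sum_{n\ge0}K^n$. Subscripts $\pm$ denote blocks with respect to the two half-lines; for example, $K_{-+}$ maps functions on $[0,\infty)$ to functions on $(-\infty,0)$. Finally, let $\mathcal K:=K_{-+}\Sigma_{+-}$.

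\begin{theorem}\label{th1}
Assume \eqref{mom} and let $a\in(0,1)$. Then \eqref{series} holds with $\tilde V(s)=-s\hat g(s)$ for $Re(s)=0$, and for $0\le Re(s)\le b$ if $H(b)$ is finite. The function $g$ is the unique integrable solution of $(I+\mathcal K)g=g_0$, and
\begin{equation}\label{gser}
g=(1-a^4)\sum_{n=0}^\infty\big(a^4I-(1-a^4)\mathcal K\big)^ng_0 .
\end{equation}
The operator in parentheses has spectral radius at most $a^2$.
\end{theorem}

\begin{proof}
By convexity, the absolute column sums of $H(s)$ are at most $1+C\,Re(s)$ in the stated range. Hence $\Pi_n(s)$ is bounded in $n$. Also $\tilde V(a^ns)=O(a^n)$ and $\tilde Z(a^ns)\to\tilde\pi$. Iterating \eqref{fe} therefore shows that $\Pi(s)$ exists and that \eqref{series} holds.

Likewise, $\mu=T_a^n\mu+\sum_{k<n}T_a^kB\mu$, and $T_a^n\mu\to\nu$ weakly. Thus $\bar\mu=\bar\nu+\Sigma g$ almost everywhere. On $(-\infty,0)$ we have $\bar\mu=\tilde\pi$ and $g=\tilde\pi-K\bar\mu$. Substituting $\bar\mu=\bar\nu+\Sigma g$ on $[0,\infty)$ into the last identity gives $g=g_0-\mathcal Kg$.

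Two blocks of the identity $(I-K)\Sigma=I$ are
\[
(I-K_{++})\Sigma_{+-}=K_{+-}\Sigma_{--},\qquad (I-K_{--})\Sigma_{--}=I+\mathcal K .
\]
They give $\mathcal K=Q(I+\mathcal K)$, where
\[
Q:=K_{-+}(I-K_{++})^{-1}\,K_{+-}(I-K_{--})^{-1}.
\]
If $h\ge0$ and $u=(I-K_{--})^{-1}h$, then $\|u\|_0=\|h\|_0+\|K_{--}u\|_0$, so
\[
\|K_{+-}u\|_0\le a\|u\|_0-\|K_{--}u\|_0\le a\|h\|_0 .
\]
The same holds with the signs exchanged. Hence $\|Q\|\le a^2$ and $I+\mathcal K=(I-Q)^{-1}$, which proves uniqueness.

The operator in \eqref{gser} equals $I-(1-a^4)(I+\mathcal K)=(a^4I-Q)(I-Q)^{-1}$. Since $|a^4-z|\le a^2|1-z|$ for $|z|\le a^2$, its spectral radius is at most $a^2$. Now \eqref{gser} is a Neumann series.
\end{proof}

\begin{remark}\label{rexp}
In \cite[Section 2.1]{dim}, given $Y_n=i$ and $Y_{n+1}=j$, the time $A_{n+1}$ is $\exp(\lambda_j)$ and independent of $S_n$. Then $g_0$ and the range of $K_{-+}$ lie in the span of the functions $e^{\lambda_jx}e_j$, where $e_j$ is the $j$th unit column. So $g_j(x)=v_je^{\lambda_jx}$, and we recover the formula of \cite{dim}, with $\tilde v$ given by an $N\times N$ system that is always nonsingular. The system in \cite{dim} involves $H(a^k\lambda_j)$, $k\geq1$, which is undefined when $a^k\lambda_j$ equals another rate.
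\end{remark}

The bound $a^2$ deteriorates as $a\uparrow1$. In the rest of the paper we construct a solution whose convergence improves in this limit.

\section{The ordinary queue at an arbitrary load}\label{ord}
For real $s\geq0$ with $H(s)$ finite, let $\rho(s)$ be the Perron root of $H(s)$. Let $l(s)$ and $r(s)$ be its positive left (row) and right (column) eigenvectors, normalized by $\one r=lr=1$. Fix $b>0$ and put $\omega(x):=\max(1,e^{-bx})$. From now on we assume:
\begin{itemize}
\item[(A1)] $F$ has a density $f$ with $\int\omega|f|\,dx<\infty$, and
\[
\int\omega(x)|f(x+h)-f(x)|\,dx\le L|h|,\qquad |h|\le1 .
\]
\item[(A2)] $\rho(b)>1$.
\end{itemize}
Nothing is assumed about the sign of the drift. A \emph{regular class} is a set $\mathcal F$ of kernels that satisfy \eqref{mom}, (A1) and (A2) with the same $b$ and $L$, and whose densities form a compact subset of $L^1(\omega\,dx)$. Section \ref{ex} gives examples.

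Let $\tau$ be the first $n\ge1$ for which $\xi_n:=X_0+\cdots+X_{n-1}\le0$. With $\xi_0:=0$, define
\begin{align*}
G_{j,i}(dx)&:=\mathbb P(\tau<\infty,\,\xi_\tau\in dx,\,Y_\tau=j\mid Y_0=i),\\
U_{j,i}(dx)&:=\sum_{n\ge0}\mathbb P(\tau>n,\,\xi_n\in dx,\,Y_n=j\mid Y_0=i).
\end{align*}
We use two known facts.
\begin{itemize}
\item There is a nonnegative matrix measure $\Gamma$ on $(0,\infty)$ with $\hat\Gamma(0)\tilde\pi\le\tilde\pi$ and $U=\sum_{n\ge0}\Gamma^{*n}$. Namely, $\pi_i\Gamma_{j,i}/\pi_j$ is the strict ascending ladder kernel, from $j$ to $i$, of the time-reversed walk \cite[Chapter XI.2]{asm}.
\item If $k$ is a matrix function on $(-\infty,0)$ with $\|k\|_c<\infty$, and $\det(I+\hat k(s))\ne0$ for $Re(s)\le c$, then $(I+\hat k)^{-1}=I+\hat k_1$ for a function $k_1$ on $(-\infty,0)$ with $\|k_1\|_c<\infty$. This is the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{gls}.
\end{itemize}

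For $s>0$ we have $\hat\Gamma(s)\tilde\pi<\tilde\pi$, so $\hat U(s)=(I-\hat\Gamma(s))^{-1}$ is finite. The one-step identity $U+G=\delta_0I+F*U$ then shows that $\hat G(b)$ is finite and that
\begin{equation}\label{wh}
I-H(s)=(I-\hat G(s))(I-\hat\Gamma(s)),\qquad 0\le Re(s)\le b,
\end{equation}
where the case $Re(s)=0$ follows by continuity. Let $\gamma$ be the largest root of $\rho(s)=1$ in $[0,b]$, so that $\rho>1$ on $(\gamma,b]$.

\begin{lemma}\label{zero}
There is a unique probability vector $\tilde v_0$ with $\hat G(\gamma)\tilde v_0=\tilde v_0$. For some $c\in(\gamma,b)$, the only zero of $\det(I-\hat G(s))$ in $Re(s)\le c$ is a simple zero at $\gamma$.
\end{lemma}

\begin{proof}
For $s\in(0,b]$, \eqref{wh} gives $l(s)(I-\hat G(s))=(1-\rho(s))\,l(s)\hat U(s)$. So the spectral radius of $\hat G(s)$ is below, equal to, or above one according as $\rho(s)$ is. The spectral radius of $\hat G(0)$ is at most one. Hence that of $\hat G(\gamma)$ equals one, by continuity if $\gamma=0$.

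By \eqref{wh}, every row vector fixed by $\hat G(\gamma)$ is fixed by $H(\gamma)$, and so is a multiple of the positive vector $l(\gamma)$. Thus $\hat G(\gamma)^T$ is diagonally similar to a stochastic matrix with a one-dimensional fixed space. Its eigenvalue one is therefore algebraically simple, which gives $\tilde v_0$. The derivative of this eigenvalue at $\gamma$ is $l(\gamma)\hat G'(\gamma)\tilde v_0/(l(\gamma)\tilde v_0)$. It is positive, since $\hat G'(\gamma)$ and $\hat G(\gamma)$ have the same positive entries. So the zero at $\gamma$ is simple.

The measure $G$ has a density. Hence, for $Re(s)\le\gamma$ and $s\ne\gamma$, every nonzero entry satisfies $|\hat G_{j,i}(s)|<\hat G_{j,i}(\gamma)$, and $I-\hat G(s)$ is invertible. By the Riemann--Lebesgue lemma and analyticity, the strip $\gamma\le Re(s)\le(\gamma+b)/2$ contains only finitely many zeros. This gives $c$.
\end{proof}

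Call such a number $c$ \emph{admissible}. Put
\begin{align*}
D(s)&:=I-\frac{b-\gamma}{s-\gamma}\,\tilde v_0\one,\\
M(s)&:=(I-\hat G(s))D(s)=I-\hat G(s)+(b-\gamma)\frac{\hat G(s)-\hat G(\gamma)}{s-\gamma}\,\tilde v_0\one .
\end{align*}
For $Re(z)<c$, the quotient $(\hat G(s)-\hat G(z))/(s-z)$ is the transform of the function $x\mapsto\int_{-\infty}^xe^{z(x-y)}G(dy)$ on $(-\infty,0)$, which has finite $c$-norm. Moreover,
\[
\det M(s)=\frac{s-b}{s-\gamma}\det(I-\hat G(s))\ne0,\qquad Re(s)\le c .
\]
By the Paley--Wiener theorem, both $M$ and $M^{-1}$ are transforms of measures on $(-\infty,0]$ with finite $c$-norm.

Let $\mathcal M_c$ be the Banach space of vector measures on $[0,\infty)$ with finite $c$-norm. Their total mass may be infinite. For $\phi\in\mathcal M_c$, let $\chi$ be the image under $\mathcal R$ of the measure with transform $M^{-1}\hat\phi$ on $Re(s)=c$. Define $\mu_0$ and $\mathcal S\phi$ in $\mathcal M_c$ by
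\begin{equation}\label{muS}
\hat\mu_0(s):=\frac{s}{s-\gamma}\,\hat U(s)\tilde v_0,\qquad
\widehat{\mathcal S\phi}(s):=\hat U(s)D(s)\hat\chi(s)-\big(\one\chi(\{0\})\big)\hat\mu_0(s).
\end{equation}

\begin{lemma}\label{poisson}
For admissible $c$, the map
\[
\mathcal A\psi:=\big(\psi-\mathcal RT_1\psi,\ \one\psi(\{0\})\big)
\]
is an isomorphism from $\mathcal M_c$ onto $\mathcal M_c\times\mathbb C$, and $\mathcal A^{-1}(\phi,t)=\mathcal S\phi+t\mu_0$. The norm of $\mathcal A^{-1}$ is bounded on compact sets of admissible $c$.
\end{lemma}

\begin{proof}
The equation $\psi-\mathcal RT_1\psi=\phi$ says that $\theta:=\psi-F*\psi-\phi$ lies in the null space of $\mathcal R$. That space consists of the measures on $(-\infty,0]$ with zero mass in each component. It is preserved when transforms are multiplied by $M$ or $M^{-1}$.

Put $\eta:=\psi-\Gamma*\psi$. This is an invertible change of variable on $\mathcal M_c$, with $\psi=U*\eta$. By \eqref{wh}, $M^{-1}\hat\theta=D^{-1}\hat\eta-M^{-1}\hat\phi$. So the equation holds if and only if $\mathcal R$ maps the measure with transform $D^{-1}\hat\eta$ to $\chi$.

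Now $D^{-1}(s)=I+\frac{b-\gamma}{s-b}\tilde v_0\one$. On $(-\infty,0)$ that measure is therefore a multiple of $e^{bx}\tilde v_0\,dx$. Since $\delta_0-be^{bx}1_{\{x<0\}}dx$ has transform $s/(s-b)$, the condition is equivalent to
\[
D^{-1}(s)\hat\eta(s)=\hat\chi(s)+t'\frac{s}{s-b}\,\tilde v_0\quad\text{for some }t'\in\mathbb C .
\]
As $D(s)\tilde v_0=\frac{s-b}{s-\gamma}\tilde v_0$, the solutions are exactly $\hat\psi=\hat UD\hat\chi+t'\hat\mu_0$. Each belongs to $\mathcal M_c$ and has $\psi(\{0\})=\chi(\{0\})+t'\tilde v_0$. This proves the formula for $\mathcal A^{-1}$.

Finally, $\mathcal R$ is a contraction, and each convolution factor in \eqref{muS} is carried by a half-line, so its norm is monotone in $c$. This gives the bound.
\end{proof}

Thus $\mu_0$ is an invariant measure of the ordinary Lindley recursion, whether or not that queue is stable. The next lemma gives uniformity in the load.

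\begin{lemma}\label{unif}
Let $F^*$ belong to a regular class $\mathcal F$, and let $b_0\in(\gamma(F^*),b)$. There are numbers $0<c_1<c_2\le b_0$ and $C$, and a neighbourhood of $F^*$ in $\mathcal F$, on which $\rho(c_1)\ge1+1/C$, every $c\in[c_1,c_2]$ is admissible, and $\|\mathcal A^{-1}\|\le C$ on each such $\mathcal M_c$.
\end{lemma}

\begin{proof}
Choose $c_1<c_2<c_3\le b_0$ admissible for $F^*$. The bound on $\rho(c_1)$ follows by continuity. It implies $\gamma<c_1$, because $\log\rho$ is convex \cite{king} and vanishes at zero.

The operators $\mathcal A$ of $F$ and $F^*$ differ in norm by at most $\int\omega|f-f^*|\,dx$. By Lemma \ref{poisson} for $F^*$ and a Neumann series, $\mathcal A^{-1}$ exists and is uniformly bounded for $F$ near $F^*$ and $c\in[c_1,c_3]$. In particular, the fixed space of $\mathcal RT_1$ in $\mathcal M_{c_3}$ is one-dimensional.

Suppose that $(I-\hat G(z))y=0$ with $y\ne0$ and $Re(z)<c_3$. Define $\psi\in\mathcal M_{c_3}$ by $\hat\psi(s)=\frac{s}{s-z}\hat U(s)y$. Then
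\[
(I-H(s))\hat\psi(s)=-s\,\frac{\hat G(s)-\hat G(z)}{s-z}\,y
\]
is the transform of a zero-mass measure on $(-\infty,0]$, so $\psi=\mathcal RT_1\psi$. Two distinct zeros $z$ would give two independent fixed points. Hence $z=\gamma$, and every $c\in[c_1,c_2]$ is admissible for $F$.
\end{proof}

\section{The case where $a$ is close to one}\label{near}
Fix a regular class $\mathcal F$. By compactness we can fix $b_0\in(0,b)$ with $\rho(b_0)>1$ throughout $\mathcal F$. Write
\[
\eps:=-\log a,\qquad \|\cdot\|:=\|\cdot\|_{b_0}.
\]
Cover $\mathcal F$ by finitely many neighbourhoods from Lemma \ref{unif}, so that $c_1,c_2$ take finitely many values. The matrices $H(s)$, for $F\in\mathcal F$ and $s\in[0,b]$, form a compact set of irreducible matrices. So the entries of $l(s)$ are bounded above and away from zero.

Below, $C<\infty$, $\delta>0$ and $a_0\in[b_0/b,1)$ depend only on $\mathcal F$ and $b_0$, and may change from line to line. Define
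\begin{equation}\label{ops}
\begin{aligned}
\mathcal L\phi&:=\mathcal S\mathcal R(T_a-T_1)\phi,\\
\mathcal N(\phi)&:=\frac{\one\hat\phi(b)-\sum_{n\ge0}\one\Pi_n(b)\widehat{B\phi}(a^nb)}{\one\Pi(b)},\\
\mathcal E\phi&:=\Big(\mathcal N(\phi)\,\nu+\sum_{n\ge0}T_a^nB\phi\Big)\Big|_{[0,\infty)} .
\end{aligned}
\end{equation}
These maps involve only $a$, $H$ and the factors in \eqref{wh}. The operator $\mathcal L$ gains a factor $\eps$ but loses some exponential weight. The operator $\mathcal E$ restores the weight at the cost of a factor $1/\eps$. The functional $\mathcal N$ recovers the normalization, since $\mathcal N(\mu)=1$ by \eqref{series}.

\begin{lemma}\label{est}
For $F\in\mathcal F$ and $a\in[a_0,1)$:
\begin{itemize}
\item[(i)] $\|\mathcal L^k\phi\|\le(Ck\eps)^k\|\phi\|_{c_1}$ for $1\le k\le\delta/\eps$;
\item[(ii)] $\|\mu\|_{c_1}\le Cp_0$ and $\one\hat g(0)\ge p_0/C$;
\item[(iii)] $|\widehat{B\phi}(s)|\le Cs\|\phi\|$ for $s\in[0,b]$, and $|\mathcal N(\phi)|\le C\|\phi\|/p_0$;
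\item[(iv)] $\sum_{n\ge0}\|T_a^nB\phi\|_0\le C\|\phi\|/\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x\ge0$ and $0<c\le b$. Splitting $[ax,x]$ into steps of length at most one and using (A1) gives
\[
\|f(\cdot-ax)-f(\cdot-x)\|_c\le L\eps x\,e^{-acx}.
\]
Hence, for $c'<ac$,
\begin{equation}\label{loss}
\|(T_a-T_1)\phi\|_c\le\frac{L\eps}{ac-c'}\,\|\phi\|_{c'} .
\end{equation}
Divide $[c_1,c_2]$ into $k$ equal intervals $[c',c]$. If $k\eps\le(c_2-c_1)/(2b)$, then $ac-c'\ge(c_2-c_1)/(2k)$ on each of them. Apply \eqref{loss} and Lemma \ref{unif} $k$ times, and use $\|\cdot\|\le\|\cdot\|_{c_2}$.

(ii) Put $\zeta:=aW+X_0$ and $l:=l(c_1)$. Then $\mathbb P(\zeta\le0)=p_0$. Since $\zeta\le W+X_0$,
\[
\rho(c_1)\,l\tilde Z(c_1)\le\mathbb E\big(e^{-c_1\zeta}l_{Y_1}\big).
\]
Fix $x>0$, and split the expectation over $\{\zeta>0\}$, $\{-x\le\zeta\le0\}$ and $\{\zeta<-x\}$. By stationarity, it is at most
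\[
l\tilde Z(c_1)+Ce^{c_1x}p_0+Ce^{-(b-c_1)x}\,\mathbb Ee^{-b\zeta}.
\]
Here $\mathbb Ee^{-b\zeta}\le C\one\tilde Z(ab)\le C\,l\tilde Z(c_1)$. As $\rho(c_1)\ge1+1/C$, a large fixed $x$ allows us to absorb the last term. This gives $\|\mu\|_{c_1}\le Cp_0$, and in particular $p_0>0$.

For $z\le0$ and $0<h\le1$, (A1) gives
\[
\Big|\int_{z-h}^zf(x)\,dx\Big|=\Big|\int_{-\infty}^z\big(f(x)-f(x-h)\big)dx\Big|\le Lhe^{bz}.
\]
Taking $z=-aW$, we get $\mathbb P(-h<\zeta\le0)\le Lh\,\mathbb Ee^{-abW}\le Chp_0$. For a small fixed $h$ it follows that $\one\hat g(0)=\mathbb E\zeta^-\ge hp_0/2$.

(iii) We have $\|T_a\phi\|_b\le C\|\phi\|_{ab}\le C\|\phi\|$, and
\[
\widehat{B\phi}(s)=-\int_{(-\infty,0)}(e^{s|x|}-1)\,(T_a\phi)(dx).
\]
The first claim follows from $e^{s|x|}-1\le(s/b)e^{b|x|}$.

For the second, put $d_j:=\sum_{n\geq0}a^nb\,\one\Pi_n(b)e_j$, which is finite. The numerator of $\mathcal N(\phi)$ is at most $C\|\phi\|(1+\max_jd_j)$ in modulus. Appending one factor to $\Pi_n(b)$ shows that
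\[
d_i\ge a\,d_j\min_{0\le s\le b}H_{j,i}(s).
\]
By irreducibility and compactness, $\min_jd_j\ge\max_jd_j/C$. Now \eqref{series} expresses the denominator as a sum of nonnegative terms, and (ii) gives
\begin{align*}
\one\Pi(b)&=\one\tilde Z(b)+\sum_{n\geq0}a^nb\,\one\Pi_n(b)\hat g(a^nb)\\
&\ge p_0+\sum_jd_j\hat g_j(0)\ \ge\ \frac{p_0}{C}\big(1+\max_jd_j\big).
\end{align*}

(iv) Let $\theta$ be a finite measure with zero mass in each component and integrable tail $\bar\theta$. For measurable $u_j$ with $|u_j|\le1$, the function $x\mapsto\sum_j\int u_j(y)f_{j,i}(y-ax)\,dy$ is bounded and $L$-Lipschitz. Integration by parts then gives $\|T_a\theta\|_0\le L\|\bar\theta\|_0$. Since $\overline{T_a\theta}=K\bar\theta$, we obtain $\|T_a^n\theta\|_0\le La^{n-1}\|\bar\theta\|_0$ for $n\geq1$. Take $\theta=B\phi$, for which $\|\theta\|_0+\|\bar\theta\|_0\le C\|T_a\phi\|_b\le C\|\phi\|$, and sum over $n$.
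\end{proof}

\begin{theorem}\label{main}
Let $\mathcal F$ be a regular class. There are $a_0<1$, $C<\infty$ and $\delta>0$ such that the following hold for all $F\in\mathcal F$ and all $a\in[a_0,1)$.
\begin{enumerate}
\item[(a)] The operator $\mathcal L^2\mathcal E$ has norm at most $C\eps<1$ on $\mathcal M_{b_0}$, and
\begin{equation}\label{exact}
\mu=\frac{\alpha}{\mathcal N(\alpha)},\qquad p_0=\frac1{\mathcal N(\alpha)},\qquad
\alpha:=\sum_{n=0}^\infty(\mathcal L^2\mathcal E)^n(\mu_0+\mathcal L\mu_0).
\end{equation}
In particular, \eqref{series} holds with $\tilde V=\widehat{B\alpha}/\mathcal N(\alpha)$.
\item[(b)] For $1\le k\le\delta/\eps$,
\[
\Big\|\alpha-\sum_{j=0}^{k-1}\mathcal L^j\mu_0\Big\|\le(Ck\eps)^k .
\]
\item[(c)] If $\phi\in\mathcal M_{b_0}$ and $\Delta:=\|\phi-\alpha\|\le\delta$, then
\[
|p_0\,\mathcal N(\phi)-1|\le C\Delta,\qquad
\Big\|\mu-\frac{\phi}{\mathcal N(\phi)}\Big\|\le Cp_0\Delta,\qquad
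\Big\|\mu-\frac{\mathcal E\phi}{\mathcal N(\phi)}\Big\|_0\le\frac{Cp_0\Delta}{\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Stationarity gives $\mathcal A\mu=(\mathcal R(T_a-T_1)\mu,\,p_0)$. By Lemma \ref{poisson}, $\mu=p_0\mu_0+\mathcal L\mu$. Iterating,
\begin{equation}\label{iter}
\mu=p_0\sum_{j<k}\mathcal L^j\mu_0+\mathcal L^k\mu .
\end{equation}

By Lemma \ref{est}(iv), the series in $\mu=\nu+\sum_nT_a^nB\mu$ converges in total variation. Since $\mathcal N(\mu)=1$, this gives $\mathcal E\mu=\mu$. Together with (ii), it also shows that the restriction of $\nu$ to $[0,\infty)$ has $c_1$-norm at most $Cp_0/\eps$. By (iii) and (iv), therefore,
\[
\|\mathcal E\phi\|_{c_1}\le C\|\phi\|/\eps .
\]
Part (i) with $k=2$ now yields $\|\mathcal L^2\mathcal E\phi\|\le C\eps\|\phi\|$. For $k=2$, equation \eqref{iter} reads
\[
\mu=p_0(\mu_0+\mathcal L\mu_0)+\mathcal L^2\mathcal E\mu .
\]
Hence $\mu=p_0\alpha$ once $C\eps<1$. Applying $\mathcal N$ proves (a).

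Part (b) follows from \eqref{iter} and Lemma \ref{est}(i), (ii).

In (c), the first bound is Lemma \ref{est}(iii), because $p_0\mathcal N(\phi)-1=p_0\mathcal N(\phi-\alpha)$. The second follows from the first and from $\|\alpha\|\le C$. For the third, note that $\mu-\mathcal E\phi/\mathcal N(\phi)$ is the restriction to $[0,\infty)$ of $\sum_nT_a^nB\big(\mu-\phi/\mathcal N(\phi)\big)$, and apply (iv).
\end{proof}

\begin{remark}
Take $k=\lfloor\delta'/\eps\rfloor$ in (b), with $\delta'\le\delta$ and $C\delta'\le1/2$. The error is then at most $2^{-k}$. By (c), a finite sum of the measures $\mathcal L^j\mu_0$ gives $p_0$ with exponentially small relative error, and gives $\mu$ with exponentially small total variation error, uniformly over $\mathcal F$.
\end{remark}

\subsection{The case where the multiplier depends on the state}
Consider $W_{n+1}=[a_{Y_n,Y_{n+1}}W_n+X_n]^+$, where $a^{\Theta}\le a_{i,j}\le a$ for a fixed $\Theta\ge1$. Multipliers $a_{i,j}=a_i$ were studied in \cite{da}. Redefine $T_a$ by
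\[
\big(\widehat{T_a\phi}\big)_j(s)=\sum_iH_{j,i}(s)\hat\phi_i(a_{i,j}s).
\]
In the definitions of $\xi$ and $W$, replace $a^k$ by the corresponding product of multipliers. In \eqref{series} and \eqref{ops}, read $\Pi_n(s)\hat\phi(a^ns)$ as $\widehat{T_a^n\phi}(s)$.

\begin{proposition}\label{state}
With these conventions, Theorems \ref{th1} and \ref{main} remain valid. The constants in Theorem \ref{main} now also depend on $\Theta$.
\end{proposition}

\begin{proof}
The tail operator $K$ is still positive with norm at most $a$. This is all that the equation for $g$ and Lemma \ref{est}(iv) require of it. Section \ref{ord} does not involve the multipliers. Choose $a_0$ with $a_0^\Theta b\ge b_0$. Estimate \eqref{loss} holds with the factor $L\Theta\eps/(a^\Theta c-c')$, which gives (i). The proof of (ii) and the bound on $\|T_a\phi\|_b$ use only $b_0/b\le a_{i,j}\le1$.

The products become sums over paths:
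\[
\one\widehat{T_a^n\phi}(s)=\sum_{j_0,\ldots,j_n}\hat\phi_{j_n}(s_n)\prod_{k<n}H_{j_k,j_{k+1}}(s_k),
\qquad s_0=s,\quad s_{k+1}=a_{j_{k+1},j_k}s_k .
\]
The sum of the absolute path weights is bounded in $n$, since $|H_{j,i}(s)|\le p_{i,j}(1+C'Re(s))$ for a constant $C'$ depending on $F$. So \eqref{series} follows as before. For (iii), take $s=b$, and let $d_j$ be the sum of $s_n$ times the weight, over all $n$ and all paths with $j_n=j$. Appending one step gives $d_i\ge a^\Theta d_j\min_sH_{j,i}(s)$. The rest of the proof of (iii), and the proof of Theorem \ref{main}, are unchanged.
\end{proof}

\section{Closed forms and scaling limits}\label{scal}
We return to a constant multiplier, and add one assumption:
\begin{itemize}
\item[(A3)] $\mathbb E(X_n^+\mid Y_n=i)$ is bounded over $i$ and $F\in\mathcal F$.
\end{itemize}
Fix $b_1\in(b_0,b)$; constants may now also depend on $b_1$. Put $\kappa:=\log\rho$ and
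\begin{gather*}
\Psi(s):=\int_0^s\frac{\kappa(u)}{u}\,du,\qquad
\varphi(s):=\frac{\kappa(s)}2+\int_0^sl'(u)r(u)\,du,\\
w(s):=\frac{\kappa(s)}{\rho(s)-1}\,e^{-\varphi(s)}\,l(s)\frac{\hat G(s)-I}{s-\gamma}\,\tilde v_0,\qquad
\Omega(s):=\int_s^{b_1}w(u)e^{-\Psi(u)/\eps}\,du .
\end{gather*}
Removable singularities are filled in by continuity. None of $\Psi$, $\varphi$, $w$ depends on $a$.

\begin{theorem}\label{closed}
Let $\mathcal F$ be a regular class satisfying (A3). As $a\uparrow1$, uniformly in $F\in\mathcal F$ and in $s$,
\begin{gather}
p_0=\frac{\eps}{\Omega(0)}\,(1+O(\eps)),\qquad \tilde v=p_0\,(\tilde v_0+O(\eps)),\label{p0}\\
l(s)\tilde Z(s)=e^{\Psi(s)/\eps+\varphi(s)}\,\frac{\Omega(s)}{\Omega(0)}\,(1+O(\eps)),\qquad 0\le s\le b_0,\label{lz}\\
\tilde Z(s)=p_0\,(\hat\mu_0(s)+O(\eps)),\qquad s\ge b_0 .\label{large}
\end{gather}
\end{theorem}

\begin{proof}
The formula for $\tilde v$ and \eqref{large} are Theorem \ref{main}(b) with $k=1$. The rest takes three steps.

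\emph{Step 1: an approximate adjoint solution.} By (A1), (A3) and the inequality $sxe^{-sx}\le1$, both $H'(s)$ and $sH''(s)$ are uniformly bounded on $(0,b_1]$. The Perron root, the eigenvectors and the reduced resolvent are analytic functions of the matrix near our compact set of irreducible matrices. So the same two bounds hold for $\kappa$, $l$, $r$ and $\varphi$.

Let $l_1(s)$ be the row vector with $l_1r=0$ and
\[
l_1(H-\rho I)=\rho\,\big((l'r)l-l'\big).
\]
It exists because the right side annihilates $r$. Both $l_1$ and $sl_1'$ are uniformly bounded. Put
\[
\Phi:=\Psi/\eps+\varphi,\qquad y(s):=e^{-\Phi(s)}\big(l(s)+\eps s\,l_1(s)\big).
\]
Taylor's formula in the variable $\log s$ gives
\begin{align*}
\Phi(s)-\Phi(as)&=\kappa+\eps s\,l'r+O(\eps^2s),\\
l(as)+\eps as\,l_1(as)&=l+\eps s\,(l_1-l')+O(\eps^2s),
\end{align*}
with the right sides evaluated at $s$. Hence
\[
e^{\Phi(s)}y(as)=\rho l+\eps s\,l_1H+O(\eps^2s)=e^{\Phi(s)}y(s)H(s)+O(\eps^2s).
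\]
The entries of $\rho l$ are bounded away from zero, so this is a relative error in each entry. Therefore $q(s):=y(s)\tilde Z(s)$ satisfies, by \eqref{fe},
\begin{equation}\label{qrec}
(1+O(\eps^2s))\,q(as)=q(s)-y(s)\tilde V(s).
\end{equation}
Both $q(s)$ and $-y(s)\tilde V(s)$ are positive.

\emph{Step 2: the boundary term.} The transform of $\mathcal RT_1\mu_0-T_1\mu_0=\mu_0-T_1\mu_0$ is
\[
\tilde V_0(s):=\frac{s}{s-\gamma}(I-\hat G(s))\tilde v_0=-\int_{(-\infty,0)}(e^{s|x|}-1)\,(T_1\mu_0)(dx).
\]
Theorem \ref{main}(b), Lemma \ref{est}(iii), and \eqref{loss} with $c=b$ give
\[
\tilde V(s)=p_0\big(\tilde V_0(s)+O(\eps s)\big).
\]
By Lemma \ref{est}(ii), $-l(s)\tilde V(s)\ge sp_0/C$. Taking $\eps$ small, we get $-l(s)\tilde V_0(s)\ge s/C$. Since $\|T_1\mu_0\|_b\le C$, the function $\tilde V_0(s)/s$ is uniformly bounded and Lipschitz on $[0,b_1]$. Thus $w$ is uniformly Lipschitz there, and $1/C\le w\le C$.

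For $u=a^ts$ with $0\le t\le1$, we have $(\Psi(s)-\Psi(u))/\eps=t\kappa(s)+O(\eps)$. Also $\int_0^1e^{t\kappa}dt=(\rho-1)/\kappa$. By the definition of $w$, it follows that
\begin{equation}\label{cell}
-y(s)\tilde V(s)=(1+O(\eps))\,\frac{p_0}{\eps}\int_{as}^sw(u)e^{-\Psi(u)/\eps}\,du .
\end{equation}

\emph{Step 3: summation.} Write $s\in(0,b_0]$ as $s=a^ns_0$ with $s_0\in(ab_1,b_1]$. Iterate \eqref{qrec} from $s_0$, using \eqref{cell} and $\sum_k\eps^2a^k=O(\eps)$. Since all terms are positive,
\[
q(s)=(1+O(\eps))\Big(q(s_0)+\frac{p_0}{\eps}\big(\Omega(s)-\Omega(s_0)\big)\Big).
\]
By convexity, $\kappa\ge1/C$ on $[b_0,b_1]$. Consequently $e^{-\Psi(s_0)/\eps}\le Ce^{-\delta/\eps}\,\Omega(b_0)$. Both $q(s_0)/p_0$ and $\Omega(s_0)$ are at most $Ce^{-\Psi(s_0)/\eps}$, the former by Lemma \ref{est}(ii). They are therefore negligible, and
\[
q(s)=(1+O(\eps))\,p_0\,\Omega(s)/\eps .
\]
As $s\downarrow0$, $q(s)\to\one\tilde\pi=1$. This proves \eqref{p0}, and \eqref{lz} follows.
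\end{proof}

Let $m:=-\kappa'(0)$, which is the stationary mean of $X_n$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{closed}, let $a\uparrow1$.
\begin{enumerate}
\item[(a)] For a fixed kernel with $m<0$, we have $p_0\to-m/w(0)$.
\item[(b)] For a fixed kernel with $m>0$, we have $\gamma>0$, $\Psi(\gamma)<0$, and
\[
\tilde v=\frac1{w(\gamma)}\sqrt{\frac{\eps\,\kappa'(\gamma)}{2\pi\gamma}}\;e^{\Psi(\gamma)/\eps}\,\big(\tilde v_0+O(\eps)\big).
\]
\item[(c)] Let the kernel vary in $\mathcal F$. Suppose that for some positive $h=h(a)\to0$ and all $t\geq0$,
\[
mh/\eps\to\beta\in\mathbb R,\qquad \big(\kappa(ht)+mht\big)/\eps\to\theta t^{d},
\]
where $\theta>0$ and $1<d\le2$. Put $\Psi_\infty(t):=-\beta t+\theta t^d/d$ and $\Omega_\infty(t):=\int_t^\infty e^{-\Psi_\infty(u)}du$. Then
\[
\tilde Z(ht)-e^{\Psi_\infty(t)}\frac{\Omega_\infty(t)}{\Omega_\infty(0)}\,\tilde\pi\to0,\qquad
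p_0\sim\frac{\eps}{h\,w(0)\,\Omega_\infty(0)} .
\]
\item[(d)] In particular, suppose that $X_n^2$ is uniformly integrable over the kernels, that $m/\sqrt\eps\to\beta$, and that $\kappa''(0)\to\sigma^2>0$. Then $\sqrt{1-a}\,W$ converges in law to a $N(\beta,\sigma^2/2)$ variable conditioned to be positive, and is asymptotically independent of $Y_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Convexity gives $\Psi(u)\ge|m|u$. Substitute $u=\eps t$ in $\Omega(0)$ and use dominated convergence.

(b) By convexity, $\Psi$ has its unique minimum at $\gamma\in(0,b_1)$, and $\Psi''(\gamma)=\kappa'(\gamma)/\gamma>0$. Both $w$ and $\Psi$ are smooth near $\gamma$, so Laplace's method applies to \eqref{p0}.

(c) The function $t\mapsto\kappa(ht)/(\eps t)$ is nondecreasing, is at least $-mh/\eps$, and converges to $-\beta+\theta t^{d-1}$. Hence $\Psi(ht)/\eps\to\Psi_\infty(t)$, and eventually $\Psi(ht)/\eps\ge t-C'$ on $[0,b_1/h]$ for some constant $C'$. Dominated convergence and the bounds on $w$ give $\Omega(ht)/(h\,w(0))\to\Omega_\infty(t)$. Now \eqref{p0} and \eqref{lz} give the asymptotics of $p_0$ and of $\one\tilde Z(ht)$.

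Moreover, $\tilde Z(aht)-\tilde Z(ht)=O(\eps)$, $H(ht)=P^T+O(h)$ and $\tilde V(ht)=O(h)$. So \eqref{fe} gives $(I-P^T)\tilde Z(ht)\to0$. The reduced resolvent of $P^T$ is bounded over $\mathcal F$, and therefore $\tilde Z(ht)-\tilde\pi\one\tilde Z(ht)\to0$.

(d) Uniform integrability makes $\kappa''$ equicontinuous at zero. So (c) applies with $h=\sqrt\eps$, $d=2$ and $\theta=\sigma^2/2$. Completing the square identifies the limit as the transform of the stated law.
\end{proof}

For $N=1$, the limit law in (d) is the one found in \cite{bmr}.

\section{Examples}\label{ex}
\paragraph{Example 1} Take the model of Remark \ref{rexp}, with any service distributions satisfying \eqref{mom}. Multiply the service times by $u\in[u_1,u_2]\subset(0,\infty)$, as in the numerical study of \cite{dim}.

By irreducibility, $\rho(s)\to\infty$ as $s\uparrow\min_j\lambda_j$. Also $\rho(s)$ is nonincreasing in $u$. So a single $b<\min_j\lambda_j$ satisfies (A2) for all $u$. The density of $-A_{n+1}$ satisfies (A1), and convolution with a service distribution preserves the bounds because $\omega$ is nonincreasing. By dominated convergence, $f$ depends continuously on $u$ in $L^1(\omega\,dx)$.

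These kernels therefore form a regular class. Theorem \ref{main} applies with the same constants on the whole interval $[u_1,u_2]$, even when it contains the critical load. So does Theorem \ref{closed}, if the mean service times are finite.

\paragraph{Example 2} Let $N=1$, $A_n\equiv1$ and $S_n\sim\exp(\vartheta)$ with $\vartheta<1$. The interarrival transform is not rational, and the ordinary queue is unstable. Here $\kappa(s)=s-\log(1+s/\vartheta)$, and $\gamma>0$ solves $e^\gamma=1+\gamma/\vartheta$. Conditions (A1)--(A3) hold for every $b>\gamma$.

The ascending ladder heights are proper and $\exp(\vartheta)$, so $\hat U(s)=(\vartheta+s)/s$. Hence $w(\gamma)=\kappa'(\gamma)(\vartheta+\gamma)/\gamma$, and Corollary \ref{cor}(b) gives
\[
\mathbb P(W=0)=\sqrt{\frac{\eps\gamma}{2\pi(\vartheta+\gamma)(\vartheta+\gamma-1)}}\;
\exp\Big(\frac{\gamma+\mathrm{Li}_2(-\gamma/\vartheta)}{\eps}\Big)\,(1+O(\eps)),
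\]
where $\mathrm{Li}_2$ is the dilogarithm.

\section{Concluding remarks and open questions}\label{con}
We have determined the boundary term in \eqref{series} without assuming rational transforms. Under (A1) and (A2), and for $a$ close to one, we have reduced it to the Wiener--Hopf factorization of the ordinary queue, uniformly across the critical load.

The reduction has limits. The factors in \eqref{wh} are its input, and they are elementary only in special cases. The threshold $a_0$ comes from a compactness argument and is not explicit. Below it we have only the slower series of Theorem \ref{th1}. The exact formula \eqref{exact} still uses infinite products through $\mathcal N$ and $\mathcal E$, and Theorem \ref{closed} removes them only up to a relative error $O(1-a)$.

It would be useful to make $a_0$ explicit and to treat heavy-tailed interarrival times, for which (A1) fails. A load-uniform version of the transient results in \cite{dim} also remains open.

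\end{document}
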